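\documentclass[lettersize,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{setspace}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Cc}{\set{C}_{\textnormal{c}}}
\newcommand{\Cnc}{\set{C}_{\textnormal{nc}}}
\newcommand{\Fq}{\mathbb{F}_q}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\onehalfspacing

\title{When Are Causal and Noncausal State Information Equivalent on Networks With State-Cognizant Receivers?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-alphabet networks that are memoryless given an autonomous state sequence. The decoders know the states, and each transmitter observes a function of the state, its \emph{view}. If every transmitter sees the full state, then causal and noncausal state information yield the same capacity region on every network, including relay, two-way, and feedback networks, and for every stationary state sequence, ergodic or not. For IID states, the two regions coincide on every network if, and only if, all the views convey the same information: whenever two views differ, the equivalence fails on some two-user interference channel. For IID states and arbitrary views, noncausal information enlarges the capacity region of a bipartite network with $K$ messages by at most the factor $K$. This factor is sharp, already for $K$-user interference channels whose transmitters observe independent components of the state.
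\end{abstract}

\section{Introduction}

A transmitter may learn the state of its channel as time unfolds, as in the work of Shannon \cite{Shannon}, or ahead of time, as in that of Gel'fand and Pinsker \cite{GP}. Advance knowledge can increase capacity. This advantage tends to disappear, however, when the receiver also knows the state. For independent and identically distributed (IID) states, Jafar \cite{Jafar} showed that it disappears on the single-user channel, on the multi-access channel whose encoders observe independent state components, and on degraded broadcast and relay channels. By the results of Como and Y\"uksel \cite{Como} and of \c{S}en, Alajaji, Y\"uksel, and Como \cite{Sen}, it also disappears on the multi-access channel whose two encoders observe arbitrary functions of the state. These results rest on capacity formulas.

Lapidoth, Ni, and Wang \cite{LNW} recently gave an argument that needs no formula. They proved that the causal and noncausal capacity regions of a network with state-cognizant receivers are equal under three assumptions: the network is \emph{bipartite}, i.e., no node both transmits and receives; the state frequencies converge in probability to a deterministic limit of full support; and every transmitter sees the full state.

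Which of these assumptions does the equivalence need? We show that the first can be dropped, that the second can be weakened enough to admit all stationary sequences, and that what matters in the third is that the transmitters see the \emph{same} function of the state.

Theorem~\ref{thm:equiv} establishes the equivalence on arbitrary networks and contains the theorem of \cite{LNW}. It covers the general relay channel, the two-way channel, and networks with feedback, where the reordering of channel uses employed in \cite{LNW} would require a node to react to outputs that it has not yet received.

Theorem~\ref{thm:iff} provides the converse for IID states. If two transmitters' observations are not equivalent, then on some interference channel noncausal information is strictly better, although the receivers know the state. The multi-access results above thus do not extend to two receivers. A single fair bit that is seen by one of two transmitters can raise the sum capacity by at least $25\%$ when it is revealed ahead of time.

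Theorem~\ref{thm:factor} determines how large the gain can be on bipartite networks with IID states and $K$ messages: the supremum of the multiplicative gain is exactly $K$. We construct $K$-user interference channels on which time sharing is optimal with causal information, whereas with noncausal information all the users simultaneously come arbitrarily close to their interference-free capacities.

The proofs draw on several earlier ideas. From \cite{LNW} we take the idea of running a noncausal code on a fixed reference state sequence; multiplexing according to the state goes back at least to \cite{GV}. Running many copies of a network code under an outer code is the stacking technique of \cite{KEM}, and we stagger the copies as in block-Markov coding \cite{CEG}. Our noncausal schemes align interference by repetition, as in blind interference alignment \cite{JafarBIA,GWJ}; our channels are so designed that the alignment requires one transmitter to know its future states. The causal converses use the telescoping form of Csisz\'ar's sum identity \cite{EGK} and are related in spirit to the entropy comparisons for delayed state information in \cite{VMA}.

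\section{Problem Setup}

A network has $\ell$ nodes, of which Nodes $1,\ldots,k$ are \emph{transmitters}. Every node, whether or not it transmits, observes an output, which may be constant. The network is specified by a conditional probability mass function (PMF)
\[
W(y_1,\ldots,y_\ell\,|\,x_1,\ldots,x_k,s).
\]
The state alphabet $\set{S}$ and all input and output alphabets are finite. Logarithms are to base two.

The \emph{view} of Transmitter~$a$ is a mapping $t_a\colon\set{S}\to\set{T}_a$, and we write $T_{a,i}=t_a(S_i)$. The transmitter sees the full state if $t_a$ is one-to-one, and it is uninformed if $t_a$ is constant. Two views are \emph{equivalent} if they induce the same partition of $\set{S}$, i.e., if each is a function of the other.

There are $\Sigma$ messages. At blocklength $n$, Message $M_\sigma$ is uniform over a set of size $\lceil 2^{nR_\sigma}\rceil$. The messages are independent of each other and of the state sequence. Node~$a$ is given the messages $M_{\set{I}_a}=\{M_\sigma\}_{\sigma\in\set{I}_a}$, with $\set{I}_a$ empty for $a>k$, and Node~$b$ wants the messages indexed by $\set{J}_b$. Each message is given to some transmitter and wanted by some node.

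The state sequence is autonomous, and the network is conditionally memoryless: given the messages, the entire state sequence, the inputs up to Time~$i$, and the outputs before Time~$i$, the Time-$i$ outputs have the PMF $W(\cdot\,|\,X_{1,i},\ldots,X_{k,i},S_i)$.

A \emph{causal} encoder has the form
\begin{equation}
X_{a,i}=f^{\textnormal{c}}_{a,i}\bigl(M_{\set{I}_a},Y_a^{i-1},T_a^i\bigr),
\end{equation}
and a \emph{noncausal} encoder has the form
\begin{equation}
X_{a,i}=f^{\textnormal{nc}}_{a,i}\bigl(M_{\set{I}_a},Y_a^{i-1},T_a^n\bigr).
\end{equation}
In both cases the decoders are state-cognizant: when the transmission ends, Node~$b$ guesses the messages it wants as
\begin{equation}
\phi_b\bigl(M_{\set{I}_b},Y_b^n,S^n\bigr).
\end{equation}
Let $\set{E}$ be the event that some guess is wrong. A rate vector is achievable if there are codes of these rates, one for each blocklength, with $\Pr\{\set{E}\}\to0$. The closures of the sets of achievable rate vectors are the capacity regions $\Cc$ and $\Cnc$. Clearly $\Cc\subseteq\Cnc$.

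The network is \emph{bipartite} if the transmitters observe constant outputs and want no messages. A \emph{$K$-user interference channel} is a bipartite network with $K$ transmitters, $K$ receivers, and $K$ messages, where $M_a$ is given only to Transmitter~$a$ and wanted only by Receiver~$a$. For such channels we number the receivers separately and write $Y_a$ for the output at Receiver~$a$.

We write $P_{\tau^n}$ for the type of a sequence $\tau^n$. Inequalities between multiples of PMFs are meant pointwise. Inside an entropy, $\{Z_i\}$ stands for $(Z_1,\ldots,Z_n)$.

\section{Main Results and Proofs}

\subsection{A Common View}

Suppose that all the transmitters have the same view $t$, and let $T_i=t(S_i)$. We use two conditions.
\begin{itemize}
\item[(A1)] There is a conditional PMF $P_{S|T}$ such that, for every $n$ and conditional on $T^n$, the states $S_1,\ldots,S_n$ are independent with $S_i\sim P_{S|T}(\cdot\,|\,T_i)$.
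\item[(A2)] The type $P_{T^n}$ converges in probability to a possibly random PMF $\Pi$, and $\Pi(T_i)>0$ almost surely for every~$i$.
\end{itemize}

\begin{theorem}\label{thm:equiv}
If all the transmitters have the same view, and if (A1) and (A2) hold, then on every network
\begin{equation}
\Cc=\Cnc.
\end{equation}
Conditions (A1) and (A2) hold in each of the following cases:
\begin{enumerate}
\item the transmitters see the full state, and the state sequence is stationary;
\item the transmitters see the full state, and the state frequencies converge in probability to a deterministic PMF of full support;
\item the common view is arbitrary, and the states are IID.
\end{enumerate}
\end{theorem}

The theorem of \cite{LNW} is Case 2 restricted to bipartite networks.

\begin{IEEEproof}
We first check the three cases. Condition (A1) is immediate in all of them, and so is (A2) in Cases 2 and 3. In Case 1, Birkhoff's ergodic theorem shows that $P_{T^n}(\tau)$ converges almost surely to $\Pi(\tau)$, the conditional probability of $\{T_i=\tau\}$ given the invariant $\sigma$-field. The event $\{\Pi(\tau)=0\}$ is invariant, so
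\[
\Pr\{T_i=\tau,\ \Pi(\tau)=0\}=\mathbb{E}\bigl[\Pi(\tau)\,\mathbf{1}\{\Pi(\tau)=0\}\bigr]=0.
\]

Now assume (A1) and (A2), and let $(R_\sigma)$ be achieved by a sequence of noncausal codes. Fix $0<\delta<1/4$ and set $\gamma=1+\delta$. We will show that, for every $0<p<1$ and every sufficiently large blocklength $\bar n$, there is a causal code of rates
\begin{equation}\label{eq:Rprime}
R'_\sigma=\gamma^{-7}\max\bigl\{(1-4\delta)R_\sigma-\delta,\,0\bigr\}
\end{equation}
and of error probability at most $3p$. These rates do not depend on $p$, so they are causally achievable, and letting $\delta\downarrow0$ proves the theorem.

The plan is to run many copies of one noncausal code, each pretending that the view sequence is a fixed reference sequence. The steps of each copy are executed in their original order, one per long frame. Different copies are at different steps, so the view symbols that a frame must supply have the frequencies of the reference sequence. Within a frame no two steps belong to the same copy, so they can be executed in whatever order the states dictate. An outer code corrects the copies that fail. The details follow.

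\emph{Frames.} Divide time into consecutive frames of length $F$, numbered $0,1,2,\ldots$, and let $\pi_f$ be the type of the view sequence in Frame~$f$. Then $\pi_0=P_{T^F}$, and $\pi_f=(f+1)P_{T^{(f+1)F}}-fP_{T^{fF}}$ for $f\ge1$. Hence, for fixed $f$, the type $\pi_f$ converges in probability to $\Pi$ as $F\to\infty$. In fact,
\begin{equation}\label{eq:frames}
\lim_{F\to\infty}\Pr\bigl\{\gamma^{-1}\Pi\le\pi_f\le\gamma\Pi\bigr\}=1.
\end{equation}
To see this, fix $\tau$. On $\{\Pi(\tau)=0\}$ we have $\pi_f(\tau)=0$ almost surely by (A2). For any $u>0$, the probability that $\Pi(\tau)\ge u$ and one of the inequalities fails at $\tau$ tends to zero. Finally, $\Pr\{0<\Pi(\tau)<u\}\to0$ as $u\downarrow0$.

\emph{Reference sequences.} Place two PMFs $P$ and $P'$ in the same \emph{cell} if they have the same support and $\lfloor\log_\gamma P(\tau)\rfloor=\lfloor\log_\gamma P'(\tau)\rfloor$ on it. In this case $P\le\gamma P'$. There are countably many cells, so we can select finitely many, each containing $\Pi$ with positive probability, whose union contains $\Pi$ with probability at least $1-p$.

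Let $e_n(\tau^n)$ be the error probability of the blocklength-$n$ noncausal code given $T^n=\tau^n$. By Markov's inequality, $\Pr\{e_n(T^n)>\delta\}\to0$. By this and \eqref{eq:frames} with $f=0$, we can fix $n\ge1/\delta$ so large that, for each selected cell $\set{K}$, the event
\[
\bigl\{\Pi\in\set{K},\ P_{T^n}\le\gamma\Pi,\ e_n(T^n)\le\delta\bigr\}
\]
has positive probability. Choose a value $\tilde\tau^n$ that $T^n$ takes with positive probability on this event, and call it the \emph{reference} of $\set{K}$. It satisfies
\begin{equation}\label{eq:reference}
e_n(\tilde\tau^n)\le\delta
\qquad\text{and}\qquad
P_{\tilde\tau^n}\le\gamma^2P\quad\text{for all }P\in\set{K}.
\end{equation}
The blocklength-$n$ noncausal code, which we call the \emph{inner code}, and the finite list of references are now fixed.

\emph{The schedule.} For a large blocklength $\bar n$, set
\begin{equation}
B=\Bigl\lceil\frac n\delta\Bigr\rceil,\qquad
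F=\Bigl\lfloor\frac{\bar n}{B+n}\Bigr\rfloor,\qquad
J=\Bigl\lfloor\frac{F}{\gamma^5n}\Bigr\rfloor,\qquad
D=BJ.
\end{equation}
We use Frames $0,\ldots,B+n-1$. Their number does not grow with $\bar n$. At times that are not assigned a task below, the transmitters send fixed symbols.

At the end of Frame~0, the transmitters pick the first reference $\tilde\tau^n$ on the list that satisfies
\begin{equation}\label{eq:pick}
P_{\tilde\tau^n}\le\gamma^3\pi_0.
\end{equation}
They then run $D$ copies of the inner code, arranged in $B$ batches of $J$ copies. \emph{Job} $(j,i)$ is Step~$i\in[1:n]$ of Copy~$j\in[1:D]$, and its \emph{label} is $\tilde\tau_i$. If Copy~$j$ is in Batch~$g\in[1:B]$, then Job $(j,i)$ belongs to Frame $g+i-1$. At each time, the transmitters execute the lexicographically first job of the current frame that has not yet been executed and whose label equals the current view symbol, if there is such a job. To execute Job $(j,i)$, Transmitter~$a$ applies $f^{\textnormal{nc}}_{a,i}$ to its messages for Copy~$j$, to the outputs it observed during Jobs $(j,1),\ldots,(j,i-1)$, and to $\tilde\tau^n$. Those jobs belong to earlier frames. The encoders are thus causal, and they all follow the same schedule because they have the same view.

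The scheme is abandoned if no reference satisfies \eqref{eq:pick} or if a frame ends before all its jobs are executed. Let $\set{A}$ be the event that it is not abandoned. This event is determined by $T^{\bar n}$.

Suppose that $\Pi$ lies in a selected cell and that the inequalities in \eqref{eq:frames} hold in all $B+n$ frames. By \eqref{eq:reference}, the reference of that cell satisfies \eqref{eq:pick}, so some reference is picked. The picked reference satisfies
\[
P_{\tilde\tau^n}\le\gamma^3\pi_0\le\gamma^4\Pi\le\gamma^5\pi_f
\]
for every frame $f$ in use. For each $i$, at most one batch has its $i$-th step in Frame~$f$. The number of jobs of label $\tau$ in this frame is therefore at most
\begin{equation}
JnP_{\tilde\tau^n}(\tau)\le Jn\gamma^5\pi_f(\tau)\le F\pi_f(\tau),
\end{equation}
which is the number of times that $\tau$ occurs in the frame. So all jobs are executed. Consequently, for large $\bar n$,
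\begin{equation}\label{eq:PA}
\Pr\{\set{A}^{\textnormal{c}}\}\le2p.
\end{equation}

\emph{The outer code.} Identify the $\sigma$-th message set of the inner code with the integers modulo $m_\sigma=\lceil2^{nR_\sigma}\rceil$. A Hamming ball of radius $4\delta D$ in $\mathbb{Z}_{m_\sigma}^D$ has at most $2^Dm_\sigma^{4\delta D}$ elements. The greedy construction thus yields a length-$D$ code of minimum distance greater than $4\delta D$ with at least
\begin{equation}
2^{-D}m_\sigma^{(1-4\delta)D}\ge2^{Dn((1-4\delta)R_\sigma-\delta)}
\end{equation}
codewords. Since
\[
\lim_{\bar n\to\infty}\frac{Dn}{\bar n}=\frac{B}{(B+n)\gamma^5}\ge\gamma^{-6},
\]
for large $\bar n$ this code accommodates a message of the rate $R'_\sigma$ in \eqref{eq:Rprime}. To its codeword we add a dither that is uniform over $\mathbb{Z}_{m_\sigma}^D$, independent of everything else, and known to all nodes. The $j$-th symbol of the sum is the $\sigma$-th message of Copy~$j$, and every node that is given $M_\sigma$ can compute it. The messages of all the copies are then uniform and mutually independent.

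Each decoder recovers the schedule from $S^{\bar n}$. For each copy, it applies its inner decoder to the messages it holds for that copy and to the outputs and states at the times of that copy's jobs. It then removes the dithers and decodes each outer code it needs to the nearest codeword.

\emph{The error probability.} Condition on a realization of $T^{\bar n}$ for which $\set{A}$ occurs. This fixes the reference and the times of all the jobs. By (A1) and conditional memorylessness, the joint PMF of the inner messages, the states, and the outputs is the product of the uniform message PMFs and of one factor for each time. The factor for Job $(j,i)$ is
\[
P_{S|T}(s\,|\,\tilde\tau_i)\,W(y_1,\ldots,y_\ell\,|\,x_1,\ldots,x_k,s),
\]
where the inputs depend only on the messages and earlier outputs of Copy~$j$. Summing out the idle times and grouping the remaining factors by copy, we see that the copies are independent, and that each has the law of the inner code conditioned on $T^n=\tilde\tau^n$.

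The number of copies in which some inner decoder errs is therefore binomial with parameters $D$ and $e_n(\tilde\tau^n)\le\delta$. By Chebyshev's inequality, it exceeds $2\delta D$ with probability at most $1/(\delta D)$. If it does not, then all outer codes are decoded correctly. With \eqref{eq:PA} we obtain, for large $\bar n$,
\begin{equation}
\Pr\{\set{E}\}\le2p+\frac1{\delta D}\le3p.
\end{equation}
This is an average over the dithers, so it also holds for some deterministic choice of them.
\end{IEEEproof}

\begin{remark}
Condition (A2) cannot simply be omitted. Consider a broadcast channel with two private messages whose transmitter sees the full state. Its input bit reaches both receivers in State~0, and only Receiver~$b$ in State $b\in\{1,2\}$. Let the state be 0 outside the bursts $(j!,\,2\cdot j!]$, $j\ge2$. During each burst it is constant and equals 1 or 2 according to an independent fair coin. Among the first $n$ times, the latest burst occupies at most $n/2$ and the earlier ones $o(n)$. A noncausal encoder can thus allot each receiver $n/2-o(n)$ times at which it is reached, so $(1/2,1/2)\in\Cnc$. Now take a causal code of blocklength $n=2\cdot j!$ and error probability $\epsilon$. The last coin is independent of $(M_1,M_2,X^{n/2},S^{n/2})$, and it cuts off each receiver with probability $1/2$. Each message can therefore be guessed from $(X^{n/2},S^{n/2})$ with error probability at most $2\epsilon$. By Fano's inequality, $R_1+R_2\le1/2$ on $\Cc$.
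\end{remark}

\subsection{Different Views}

For IID states, a common view is also necessary.

\begin{theorem}\label{thm:iff}
Let the states be IID according to a PMF $P_S$ of support $\set{S}$, and fix the views $t_1,\ldots,t_k$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\Cc=\Cnc$ on every network with these views;
\item[(ii)] $\Cc=\Cnc$ on every $k$-user interference channel with these views;
\item[(iii)] the views $t_1,\ldots,t_k$ are all equivalent.
\end{itemize}
\end{theorem}

In the channels that we construct, the interference is a polynomial evaluated at a point. The user who suffers the interference chooses the point, but the state dictates the point's color. With noncausal information this user can choose points that follow a prearranged pattern, and the interference then aligns. With causal information no such pattern can be maintained. We prepare for the proof by making both statements precise.

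Given integers $L\ge2$ and $N\ge1$, an \emph{$(L,N)$-coloring} is a mapping $c\colon\Fq\to[1:L]$, with $q$ prime, such that every word in $[1:L]^N$ equals
\begin{equation}\label{eq:coloring}
\bigl(c(\omega+1),\ldots,c(\omega+N)\bigr)
\end{equation}
for some $\omega\in\Fq$. One exists for every prime $q\ge NL^N$: write all the words one after another. For $\xi\in\Fq$ and $l\in[1:L]$, let $\psi(\xi,l)$ be $\xi$ if $c(\xi)=l$, and some fixed element of color $l$ otherwise. In either case $c(\psi(\xi,l))=l$.

The next lemma shows that evaluating polynomials at causally chosen points of random colors reveals at least as much as passing them through a suitable erasure channel.

\begin{lemma}\label{lem:entropy}
Let $c\colon\Fq\to[1:L]$ be onto. Let $Z_1,\ldots,Z_n$ be arbitrarily dependent random polynomials in one variable, of degree less than $L$, with coefficients in a finite-dimensional vector space over $\Fq$. Let $A_1,\ldots,A_n$ take values in a finite set, let $\lambda$ map this set to $[1:L]$, and let $E_i$ and $E'_i$ take values in $\{0,1\}$. Assume that
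\begin{enumerate}
\item $Z^n,A_1,\ldots,A_n,E_1,\ldots,E_n,E'_1,\ldots,E'_n$ are mutually independent;
\item $\theta_i\in\Fq$ is a function of $A^i$ with $c(\theta_i)=\lambda(A_i)$;
\item $\Pr\{E'_i=1\}\le\Pr\{E_i=1\}\Pr\{\lambda(A_i)=l\}$ for all $i$ and $l$.
\end{enumerate}
Then
\begin{equation}\label{eq:lemma}
H\bigl(\{E_iZ_i(\theta_i)\}\,\big|\,E^n,A^n\bigr)\ge H\bigl(\{E'_iZ_i\}\,\big|\,\{E'_i\}\bigr).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Define
\[
O_i=\bigl(A_i,E_i,E_iZ_i(\theta_i)\bigr),\qquad
O'_i=\bigl(E'_i,E'_iZ_i\bigr),\qquad
\Omega_i=\bigl(O_1,\ldots,O_{i-1},O'_{i+1},\ldots,O'_n\bigr).
\]
The sum of the differences $H(O_i,\Omega_i)-H(O'_i,\Omega_i)$ telescopes, so
\begin{equation}\label{eq:telescope}
H(\{O_i\})-H(\{O'_i\})=\sum_{i=1}^n\bigl[H(O_i\,|\,\Omega_i)-H(O'_i\,|\,\Omega_i)\bigr].
\end{equation}
The points $\theta_1,\ldots,\theta_{i-1}$ depend only on $A^{i-1}$. Hence $(A_i,E_i,E'_i)$ is independent of $(\Omega_i,Z_i)$, and
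\begin{align*}
H(O_i\,|\,\Omega_i)&=H(A_i,E_i)+\Pr\{E_i=1\}\,H\bigl(Z_i(\theta_i)\,\big|\,\Omega_i,A_i\bigr),\\
H(O'_i\,|\,\Omega_i)&=H(E'_i)+\Pr\{E'_i=1\}\,H(Z_i\,|\,\Omega_i).
\end{align*}
The terms $H(A_i,E_i)$ sum to $H(A^n,E^n)$, and the terms $H(E'_i)$ to $H(\{E'_i\})$. By \eqref{eq:telescope}, the left-hand side of \eqref{eq:lemma} minus its right-hand side thus equals
\begin{equation}\label{eq:difference}
\sum_{i=1}^n\Bigl[\Pr\{E_i=1\}\,H\bigl(Z_i(\theta_i)\,\big|\,\Omega_i,A_i\bigr)-\Pr\{E'_i=1\}\,H(Z_i\,|\,\Omega_i)\Bigr].
\end{equation}

Fix $i$ and a value $w$ of $\Omega_i$. For each color $l$, let $\xi_l$ minimize $H(Z_i(\xi)\,|\,\Omega_i=w)$ over the points $\xi$ of that color. The points $\xi_1,\ldots,\xi_L$ are distinct, so the values of $Z_i$ at these points determine $Z_i$. Given $\Omega_i=w$, the point $\theta_i$ is a function of $A_i$ and has the color $\lambda(A_i)$, and $A_i$ is independent of $Z_i$. Therefore
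\begin{align*}
H\bigl(Z_i(\theta_i)\,\big|\,\Omega_i=w,A_i\bigr)
&\ge\sum_{l=1}^L\Pr\{\lambda(A_i)=l\}\,H\bigl(Z_i(\xi_l)\,\big|\,\Omega_i=w\bigr)\\
&\ge\Bigl(\min_l\Pr\{\lambda(A_i)=l\}\Bigr)\,H(Z_i\,|\,\Omega_i=w).
\end{align*}
Averaging over $w$ and using the third assumption shows that every term of \eqref{eq:difference} is nonnegative.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:iff}]
Theorem~\ref{thm:equiv} shows that (iii) implies (i), and (i) obviously implies (ii). Assume that (iii) fails. After renumbering the transmitters, there are states $s'$ and $s''$ with
\[
t_1(s')\ne t_1(s'')\qquad\text{and}\qquad t_2(s')=t_2(s'')\triangleq\tau^*.
\]
We construct a channel for Users 1 and 2 with $\Cc\ne\Cnc$. The inputs of any other users have no effect, and their outputs are constant.

\emph{The channel.} Let $\lambda(s)=1$ if $t_1(s)=t_1(s')$, and let $\lambda(s)=2$ otherwise. Transmitter~1 can compute $\lambda(S_i)$ from its view. Set
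\[
\rho=\min\{P_S(s'),P_S(s'')\},\qquad \beta=\frac{\rho}{\Pr\{t_2(S)=\tau^*\}},
\]
so that
\begin{equation}\label{eq:beta}
\Pr\{\lambda(S)=l\,|\,t_2(S)=\tau^*\}\ge\beta,\qquad l=1,2.
\end{equation}
Choose $N$ with $(1-\rho)^N<1/2$, and choose a $(2,N)$-coloring of some $\Fq$.

Transmitter~1 sends a pair $(V,\xi)\in\Fq^2$, and Transmitter~2 sends a polynomial $Z$ over $\Fq$ of degree less than two. With $\theta=\psi(\xi,\lambda(S))$, the outputs are
\begin{equation}
Y_1=V+Z(\theta),\qquad Y_2=(E',E'Z).
\end{equation}
Here, given the inputs and the state, $E'$ is Bernoulli with parameter $\beta$ if $t_2(S)=\tau^*$, and is zero otherwise. Thus $\Pr\{E'=1\}=\rho$.

\emph{Causal information.} Consider causal codes of vanishing error probability. Since $V^n$ is a function of $(M_1,S^n)$, Fano's inequality gives
\begin{equation}\label{eq:R1}
nR_1-o(n)\le I(M_1;Y_1^n\,|\,S^n)\le n\log q-H\bigl(\{Z_i(\theta_i)\}\,\big|\,M_1,S^n\bigr).
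\end{equation}
Since $M_2$ is independent of $(S^n,\{E'_i\})$, and $M_1$ is independent of $(M_2,S^n,\{E'_i\})$, it also gives
\begin{align}
nR_2-o(n)&\le I\bigl(M_2;\{E'_iZ_i\}\,\big|\,\{E'_i\},S^n\bigr)\nonumber\\
&\le H\bigl(\{E'_iZ_i\}\,\big|\,\{E'_i\},T_2^n\bigr)
=H\bigl(\{E'_iZ_i\}\,\big|\,\{E'_i\},T_2^n,M_1\bigr).\label{eq:R2}
\end{align}
Condition on a value of $(M_1,T_2^n)$. Then $Z^n$ is a function of $M_2$; the variables $Z^n,S_1,\ldots,S_n,E'_1,\ldots,E'_n$ are mutually independent; and $\theta_i$ is a function of $S^i$ of color $\lambda(S_i)$. Lemma~\ref{lem:entropy} applies with $L=2$, $A_i=S_i$, and $E_i=1$. Its third assumption follows from \eqref{eq:beta} when $T_{2,i}=\tau^*$, and from $E'_i=0$ otherwise. Averaging over $(M_1,T_2^n)$, we find that the entropy in \eqref{eq:R1} is at least the last entropy in \eqref{eq:R2}. Adding the two bounds yields
\begin{equation}\label{eq:twosum}
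R_1+R_2\le\log q\qquad\text{on }\Cc.
\end{equation}

\emph{Noncausal information.} Divide time into blocks of length $N$, and number the times within a block $1,\ldots,N$. In each block, Transmitter~2 picks one polynomial $U$ of degree less than two and sends its translates
\[
Z_i(x)=U(x-i),\qquad i\in[1:N].
\]
Transmitter~1 knows $\lambda(S_1),\ldots,\lambda(S_N)$ in advance. By \eqref{eq:coloring}, it can find $\omega$ with $c(\omega+i)=\lambda(S_i)$ for all $i$, and it sends $\xi_i=\omega+i$. Then $\theta_i=\omega+i$ and
\[
Y_{1,i}=V_i+U(\omega),\qquad i\in[1:N].
\]
The interference is constant over the block. With $V_1=0$, Receiver~1 learns it and recovers $V_2,\ldots,V_N$ without error.

Receiver~2 recovers $U$ unless $E'_1=\cdots=E'_N=0$. Across the blocks, it sees a memoryless erasure channel with $q^2$ inputs and erasure probability $(1-\rho)^N$. Hence $\Cnc$ contains the pair
\begin{equation}\label{eq:pair}
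R_1=\frac{N-1}N\log q,\qquad R_2=\frac{2\bigl(1-(1-\rho)^N\bigr)}{N}\log q.
\end{equation}
By the choice of $N$, this pair violates \eqref{eq:twosum}. So (ii) fails.
\end{IEEEproof}

\begin{remark}
Let the state be a fair bit that Transmitter~1 sees and Transmitter~2 does not. Then $\rho=1/2$, and we may take $N=2$, $q=5$, and $(c(0),\ldots,c(4))=(1,1,2,2,1)$. The causal sum capacity is $\log5$, which User~1 achieves alone. By \eqref{eq:pair}, the noncausal sum capacity is at least $\frac54\log5$.
\end{remark}

\subsection{The Largest Gain on Bipartite Networks}

\begin{theorem}\label{thm:factor}
Let the states be IID.
\begin{itemize}
\item[(a)] On every bipartite network with $\Sigma$ messages, and for arbitrary views,
\begin{equation}\label{eq:upper}
\Cnc\subseteq\Sigma\cdot\Cc.
\end{equation}
\item[(b)] For all integers $K\ge2$ and $m\ge2$, there are a prime $q$ and a $K$-user interference channel, whose state has $K$ independent components of which Transmitter~$a$ sees the $a$-th, such that
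\begin{align}
\Cc&=\bigl\{(R_1,\ldots,R_K)\in\mathbb{R}_{\ge0}^K\colon R_1+\cdots+R_K\le\log q\bigr\},\label{eq:simplex}\\
\Cnc&\supseteq\Bigl[0,\Bigl(1-\frac3{2m}\Bigr)\log q\Bigr]^K.\label{eq:cube}
\end{align}
\end{itemize}
In particular, the factor $\Sigma$ in \eqref{eq:upper} cannot be reduced.
\end{theorem}

\begin{IEEEproof}[Proof of Part (a)]
As in the single-receiver results \cite{Jafar,Sen}, noncausal information does not help when only one message is sent. We verify this and then time-share.

Fix $\sigma$. A Shannon strategy for Transmitter~$a$ is a mapping from $\set{T}_a$ to its input alphabet. Let $U$ denote a tuple of strategies for the transmitters that are given $M_\sigma$, and $Q$ a tuple of strategies for the others. Define
\begin{equation}
C_\sigma=\max_{P_{UQ}}\ \min_{b\colon\sigma\in\set{J}_b}I(U;Y_b\,|\,Q,S),
\end{equation}
where $(U,Q)$ is independent of $S$, and where each input is the result of applying the transmitter's strategy to its view.

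In a noncausal code, the Time-$i$ input of Transmitter~$a$, regarded as a function of $T_{a,i}$ with the other arguments held fixed, is a strategy. This defines tuples $(U_i,Q_i)$. They are functions of the messages and of $\{S_j\}_{j\ne i}$, so they are independent of $S_i$. Moreover, $Q_i$ is a function of $S^n$ and of the tuple $M_{-\sigma}$ of the messages other than $M_\sigma$. For every receiver $b$ that wants $M_\sigma$,
\begin{align*}
nR_\sigma-o(n)&\le I(M_\sigma;Y_b^n\,|\,M_{-\sigma},S^n)\\
&\le\sum_{i=1}^n\bigl[H(Y_{b,i}\,|\,Q_i,S_i)-H(Y_{b,i}\,|\,U_i,Q_i,S_i)\bigr]\\
&\le nI(U;Y_b\,|\,Q,S).
\end{align*}
Here $P_{UQ}$ is the average of the PMFs of $(U_i,Q_i)$, which does not depend on $b$. The last step holds because the first entropy is concave in this PMF and the second is linear. Thus $R_\sigma\le C_\sigma$ on $\Cnc$.

Conversely, the use of strategies is causal, and it creates a memoryless channel from $(U,Q)$ to each $(Y_b,S)$. Random coding with $Q$ as the time-sharing variable \cite{EGK}, together with a union bound over the receivers, conveys $M_\sigma$ alone at any rate below $C_\sigma$. Giving each message the fraction $1/\Sigma$ of the time shows that $(C_\sigma/\Sigma)_{\sigma\in[1:\Sigma]}\in\Cc$, and \eqref{eq:upper} follows.
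\end{IEEEproof}

\begin{IEEEproof}[Proof of Part (b)]
We nest the two-user construction, so that the entire signal intended for Receiver~$a+1$ interferes at Receiver~$a$.

\emph{The channel.} Let $L=m^2$ and $N=m^{2K-1}$, and choose an $(L,N)$-coloring of some $\Fq$. The state $S=(A_1,\ldots,A_K)$ is uniform over $[1:L]^K$, and Transmitter~$a$ sees $A_a$. Let $\set{P}_a$ be the space of polynomials over $\Fq$ in $x_1,\ldots,x_{a-1}$ whose degree in each variable is less than $L$. Its dimension is $L^{a-1}$, and $\set{P}_1=\Fq$. We regard $Z\in\set{P}_{a+1}$ as a polynomial in $x_a$ with coefficients in $\set{P}_a$, and we write $Z[\theta]\in\set{P}_a$ for its value at $x_a=\theta$.

Transmitter~$a$ sends $(V_a,\xi_a)\in\set{P}_a\times\Fq$. With $\theta_a=\psi(\xi_a,A_a)$, the channel forms
\begin{equation}\label{eq:nest}
Z_K=V_K,\qquad Z_a=V_a+Z_{a+1}[\theta_a],\quad a=K-1,\ldots,1.
\end{equation}
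Receiver~$a$ observes
\begin{equation}
Y_a=(E_a,E_aZ_a),
\end{equation}
where $E_1,\ldots,E_K$ are Bernoulli variables, independent of each other and of the inputs and the state, with
\[
\Pr\{E_a=1\}=\rho_a\triangleq L^{1-a}.
\]
Note that $\rho_a\log|\set{P}_a|=\log q$.

\emph{Causal information.} If $V_j=0$ for all $j\ne a$, then User~$a$ has an erasure channel of capacity $\log q$. Time sharing thus achieves the right-hand side of \eqref{eq:simplex}.

For the converse, consider causal codes of vanishing error probability, and define
\[
h_a=H\bigl(\{E_{a,i}Z_{a,i}\}\,\big|\,E_a^n,S^n\bigr).
\]
By Fano's inequality, $nR_K-o(n)\le h_K$. For $a<K$, the sequence $V_a^n$ is a function of $(M_a,S^n)$, so
\begin{equation}\label{eq:Ra}
nR_a-o(n)\le I(M_a;Y_a^n\,|\,S^n)
=h_a-H\bigl(\{E_{a,i}Z_{a+1,i}[\theta_{a,i}]\}\,\big|\,E_a^n,S^n,M_a\bigr).
\end{equation}
By \eqref{eq:nest}, the sequence $Z_{a+1}^n$ is a function of $\{(M_j,A_j^n)\}_{j>a}$. Condition on $M_a$ and on $\{A_j^n\}_{j\ne a}$. Then Lemma~\ref{lem:entropy} applies to $Z_{a+1,i}$, $A_{a,i}$, $\theta_{a,i}$, $E_{a,i}$, and $E_{a+1,i}$ in the roles of $Z_i$, $A_i$, $\theta_i$, $E_i$, and $E'_i$, with $\lambda$ the identity. Its third assumption holds because $\rho_{a+1}=\rho_a/L$. The last entropy in \eqref{eq:Ra} is therefore at least
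\[
H\bigl(\{E_{a+1,i}Z_{a+1,i}\}\,\big|\,E_{a+1}^n,\{A_j^n\}_{j\ne a},M_a\bigr)=h_{a+1},
\]
where the equality holds because $(M_a,A_a^n)$ is independent of $(Z_{a+1}^n,E_{a+1}^n,\{A_j^n\}_{j\ne a})$. Hence $nR_a-o(n)\le h_a-h_{a+1}$, and summing over the users gives
\[
n(R_1+\cdots+R_K)-o(n)\le h_1\le n\log q.
\]
This proves \eqref{eq:simplex}.

\emph{Noncausal information.} Define
\[
N_1=1,\qquad N_a=m^{2a-3},\quad a\in[2:K+1].
\]
Each $N_a$ divides $N_{a+1}$, and $N_{K+1}=N$. Divide time into blocks of length $N$, with the times in a block numbered $1,\ldots,N$. For each $a$, divide the block into consecutive \emph{$a$-runs} of length $N_a$. Every $a$-run lies within an $(a+1)$-run.

In each block, User~$a$ picks one polynomial from $\set{P}_a$ for each $a$-run. Let $\mathbf{U}_a$ be the tuple of these polynomials, and let $U_{a,i}$ be the one whose run contains Time~$i$. Transmitter~$a$ finds $\omega_a$ with $c(\omega_a+i)=A_{a,i}$ for all $i\in[1:N]$, using a fixed rule, and sends
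\begin{equation}
V_{a,i}(x_1,\ldots,x_{a-1})=U_{a,i}(x_1-i,\ldots,x_{a-1}-i),\qquad\xi_{a,i}=\omega_a+i.
\end{equation}
Then $\theta_{a,i}=\omega_a+i$. Whenever $E_{a,i}=1$, Receiver~$a$ can undo the translation and compute
\[
\tilde Z_{a,i}(x_1,\ldots,x_{a-1})\triangleq Z_{a,i}(x_1+i,\ldots,x_{a-1}+i).
\]
By \eqref{eq:nest},
\begin{equation}
\tilde Z_{a,i}=U_{a,i}+\Gamma_{a,i},\qquad\text{where}\quad
\Gamma_{K,i}=0\quad\text{and}\quad\Gamma_{a,i}=\tilde Z_{a+1,i}[\omega_a]\ \text{ for }a<K.
\end{equation}
By downward induction on $a$, the interference $\Gamma_{a,i}$ is constant on every $(a+1)$-run, and $\tilde Z_{a,i}$ is constant on every $a$-run.

Across the blocks, this scheme creates a memoryless interference channel with inputs $\mathbf{U}_a$ and outputs $Y_a^N$. Let the inputs be independent and uniform. Random coding with interference treated as noise \cite{EGK} achieves, simultaneously for all users, all rates $R_a<I(\mathbf{U}_a;Y_a^N)/N$. The pair $(Y_a^N,\Gamma_a^N)$ determines User~$a$'s polynomial in every $a$-run that is not entirely erased, and $\Gamma_a^N$ is specified by $N/N_{a+1}$ elements of $\set{P}_a$. Therefore
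\begin{align}
\frac1NI(\mathbf{U}_a;Y_a^N)
&\ge\frac1N\Bigl[I(\mathbf{U}_a;Y_a^N,\Gamma_a^N)-H(\Gamma_a^N)\Bigr]\nonumber\\
&\ge\left[\frac{1-(1-\rho_a)^{N_a}}{N_a}-\frac1{N_{a+1}}\right]\log|\set{P}_a|\nonumber\\
&=\left[\frac{1-(1-\rho_a)^{N_a}}{N_a\rho_a}-\frac1{N_{a+1}\rho_a}\right]\log q.\label{eq:final}
\end{align}
For $a=1$, the first fraction in \eqref{eq:final} equals one. For $a\ge2$, we have $N_a\rho_a=1/m$ and
\[
1-(1-\rho_a)^{N_a}\ge N_a\rho_a-\tfrac12(N_a\rho_a)^2,
\]
so this fraction is at least $1-1/(2m)$. The second fraction equals $1/m$ for every $a$. This proves \eqref{eq:cube}.

The noncausal sum capacity is thus at least $K(1-3/(2m))$ times the causal one, and this factor tends to $K$ as $m\to\infty$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Shannon}
C.~E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol.~2, pp.~289--293, 1958.

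\bibitem{GP}
S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, pp.~19--31, 1980.

\bibitem{Jafar}
S.~A. Jafar, ``Capacity with causal and noncausal side information: A unified view,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~12, 2006; arXiv:cs/0511001.

\bibitem{Como}
G.~Como and S.~Y\"uksel, ``On the capacity of memoryless finite-state multiple-access channels with asymmetric state information at the encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011; arXiv:1012.1912.

\bibitem{Sen}
N.~\c{S}en, F.~Alajaji, S.~Y\"uksel, and G.~Como, ``On the multiple access channel with asymmetric noisy state information at the encoders,'' arXiv:1201.4109, 2012.

\bibitem{LNW}
A.~Lapidoth, B.~Ni, and L.~Wang, ``The equivalence of causal and noncausal state information on bipartite networks with state-cognizant receivers,'' arXiv:2604.25504, 2026.

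\bibitem{GV}
A.~J. Goldsmith and P.~P. Varaiya, ``Capacity of fading channels with channel side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, 1997.

\bibitem{KEM}
R.~Koetter, M.~Effros, and M.~M\'edard, ``A theory of network equivalence---Part I: Point-to-point channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.

\bibitem{CEG}
T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, 1979.

\bibitem{JafarBIA}
S.~A. Jafar, ``Exploiting channel correlations---Simple interference alignment schemes with no CSIT,'' arXiv:0910.0555, 2009.

\bibitem{GWJ}
T.~Gou, C.~Wang, and S.~A. Jafar, ``Aiming perfectly in the dark---Blind interference alignment through staggered antenna switching,'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~6, pp.~2734--2744, 2011.

\bibitem{EGK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

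\bibitem{VMA}
A.~Vahid, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Capacity results for binary fading interference channels with delayed CSIT,'' arXiv:1301.5309, 2013.

\end{thebibliography}

\end{document}
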